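\documentclass[11pt, onecolumn]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{{\bf A}}
\newcommand{\z}{{\bf z}}

\begin{document}

\title{On the Null Space Constant of Heavy-Tailed Matrices:\\ Exact Thresholds for $\ell_p$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether $\ell_p$ minimization recovers every $k$-sparse signal is decided by the null space constant of the $M\times N$ sensing matrix. We compute the limit of this constant in closed form when $M=o(N)$ and the entries are i.i.d.\ and symmetric with a power-law tail of index $\alpha\ne2$. For $p<\alpha$, recovery has a sharp threshold at an explicit constant times $k^{1-p/\min\{\alpha,2\}}N^{p/\alpha}$ measurements, over a wide range of growing $k$. For $p=\alpha$, the sharp threshold is $N/\log_2(N/k)$ for every $k=o(N)$. In particular, this is the number of Cauchy measurements that basis pursuit needs. For $p>\alpha$, even $1$-sparse signals are lost. We also resolve the window around $p=\alpha$, which gives the limit shape of the recoverable sparsity level as a function of $p$.

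\textbf{Keywords:} Sparse recovery, null space constant, $\ell_p$ minimization, heavy tails, Cauchy matrix, phase transition.
\end{abstract}

\section{Introduction}

Sparse recovery asks for a vector with at most $k$ nonzero entries to be reconstructed from the measurements ${\bf y}={\bf Ax}$, where $\A\in\mathbb{R}^{M\times N}$ and $M<N$. A common family of decoders is
\begin{equation}\label{lpmin}
\underset{\bf x}{\operatorname{argmin}}\|{\bf x}\|_p^p\ \ \textrm{subject to}\ \ {\bf Ax}={\bf y},\qquad 0<p\le1,
\end{equation}
where $\|{\bf x}\|_p^p=\sum_j|x_j|^p$. The choice $p=1$ is basis pursuit, and smaller exponents come closer to counting the nonzero entries. One number determines when \eqref{lpmin} works.

\begin{definition}
Let $\mathcal{N}(\A)$ be the null space of $\A$. The null space constant is
\[
\gamma(\ell_p,\A,k)=\max_{\#S\le k}\ \sup_{\z\in\mathcal{N}(\A)\setminus\{{\bf 0}\}}\frac{\sum_{j\in S}|z_j|^p}{\sum_{j\notin S}|z_j|^p}.
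\]
\end{definition}

Every $k$-sparse vector is the unique solution of \eqref{lpmin} for its own measurements exactly when $\gamma(\ell_p,\A,k)<1$ \cite{GN}. Write $k_p^*(\A)$ for the largest such $k$. Chen and Gu \cite{CG} proved that, where it is finite, $\gamma$ is continuous in $p$ and strictly increasing in $k$, so that $p\mapsto k_p^*(\A)$ is a descending staircase with unit steps. For i.i.d.\ entries with any continuous distribution, with no moment assumption, they showed that $\gamma$ is almost surely strictly increasing in $p$. They left open how many random measurements make $\gamma<1$, which amounts to locating the steps.

This question has been studied mostly for light tails. For Gaussian matrices and fixed $p$, the answer has order $k\log(eN/k)$ \cite{CS,FPRU}, and the constant is investigated in \cite{DT,WXT,Stojnic}. For $p=1$, the same order holds when a logarithmic number of moments are well behaved \cite{LM,DLR,AK}. Fewer moments change the answer. Lecu\'e and Mendelson \cite{LM} constructed a distribution with $q>2$ well-behaved moments for which basis pursuit fails on $1$-sparse vectors, with probability at least $1/2$, when $M\le c\sqrt q\,(N/\log N)^{1/q}$. The polytopes generated by heavy-tailed matrices, including stable ones, are studied in \cite{GKKMR}. These works do not give a sharp threshold for a heavy-tailed ensemble.

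In this paper, we find the limit of $\gamma(\ell_p,\A,k)$ for power-law entries, such as Cauchy, stable, Student and two-sided Pareto variables, in the compressive regime $M=o(N)$. The exponent $p$ changes the number of measurements by a power of $N$, whereas for Gaussian matrices it changes only a constant. For Cauchy matrices and basis pursuit, the result reads
\[
\gamma(\ell_1,\A,k)=\frac{1+o(1)}{(N/k)^{M/N}-1}
\]
when $k=o(N)$ and $M$ has order $N/\log(N/k)$.

\section{Main Contribution}

Throughout, the entries of $\A$ are independent copies of a symmetric random variable $X$ with a bounded density and
\begin{equation}\label{tail}
\lim_{t\to\infty}t^\alpha\,\P(|X|>t)=1,\qquad \alpha>0,\ \alpha\ne2.
\end{equation}
The value of the limit is only a normalization, since scaling $\A$ does not affect its null space. Put $\beta=\min\{\alpha,2\}$. It is classical \cite{Feller} that the characteristic function of $X$ satisfies $\varphi(u)=1-(c_X+o(1))|u|^\beta$ as $u\to0$, where
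\[
c_X=\frac{\pi}{2\Gamma(\alpha)\sin(\pi\alpha/2)}\quad(\alpha<2),\qquad c_X=\frac{\E X^2}{2}\quad(\alpha>2).
\]
For independent copies $X_j$ of $X$, the sum $k^{-1/\beta}(X_1+\dots+X_k)$ therefore converges in law to a variable $Z$ with characteristic function $\exp(-c_X|u|^\beta)$. For $0<p<\beta$,
\[
\E|Z|^p=\frac2\pi\,c_X^{p/\beta}\,\Gamma(p)\,\Gamma(1-p/\beta)\sin(\pi p/2).
\]
Limits are taken as $N\to\infty$ unless stated otherwise, and ``with high probability'' means with probability tending to one. The letter $C$ denotes constants independent of $N$.

We start with the facts about a single measurement $\langle{\bf X},\z\rangle=\sum_jz_jX_j$ on which the thresholds rest. The vector $\z$ may have any finite length.

\begin{lemma}\label{lem1}
The following statements hold.
\begin{itemize}
\item[1)] $\P(|\langle{\bf X},\z\rangle|>u)\le C\|\z\|_\beta^\beta u^{-\beta}$ for all $\z$ and $u>0$. For $0<p<\beta$, we have $k^{-p/\beta}\E|X_1+\dots+X_k|^p\to\E|Z|^p$ as $k\to\infty$.
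\item[2)] If $\alpha<2$, then $\liminf_{u\to\infty}\inf_{\|\z\|_\alpha=1}u^\alpha\,\P(|\langle{\bf X},\z\rangle|>u)\ge1$.
\item[3)] Let $0<p<\beta$ and $\varepsilon>0$. There is an even continuous function $g$, with $0\le g(x)\le|x|^p$ and a finite limit at infinity, such that for all large $k$,
\[
\E g(\langle{\bf X},\z\rangle)\ge\E|Z|^p-\varepsilon
\]
whenever $\sum_{j\in S}|z_j|^p=k^{1-p/\beta}$ for some $S$ with $\#S=k$.
\end{itemize}
\end{lemma}

\begin{proof}
See Section~\ref{s:lem1}.
\end{proof}

Our first theorem treats exponents below the tail index.

\begin{theorem}\label{thm1}
Fix $p\in(0,1]$ with $p<\alpha$, and let $k\to\infty$. If $\alpha<2$, suppose $k=o(N)$. If $\alpha>2$, suppose $k\le N^{2/\alpha-\varepsilon_0}$ for some fixed $\varepsilon_0>0$. Put
\[
M^*=\frac{k^{1-p/\beta}N^{p/\alpha}}{\Gamma(1+p/\alpha)\,\E|Z|^p}.
\]
If $M/M^*\to\kappa\in(0,\infty)$, then $\gamma(\ell_p,\A,k)\to1/\kappa$ in probability.
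\end{theorem}

\begin{proof}
See Section~\ref{s:thm1}.
\end{proof}

\begin{remark}
Adding rows cannot increase $\gamma$. Hence, with high probability, recovery of all $k$-sparse vectors holds for $M\ge(1+\varepsilon)M^*$ and fails for $M\le(1-\varepsilon)M^*$. Equivalently,
\[
k_p^*(\A)=(1+o(1))\Big(\Gamma(1+p/\alpha)\,\E|Z|^p\,MN^{-p/\alpha}\Big)^{\beta/(\beta-p)}
\]
whenever the right side satisfies the conditions on $k$. For example, take Student entries with three degrees of freedom and $M\sim\sqrt N$. Then $k_1^*(\A)$ has order $N^{1/3}$, while $k_{1/2}^*(\A)$ has order $N^{4/9}$.
\end{remark}

For $\alpha\le1$, the moment $\E|Z|^p$ diverges as $p\uparrow\alpha$, and a different law takes over. The next theorem is our main result. It covers $p=\alpha$ and the window around it.

\begin{theorem}\label{thm2}
Let $\alpha\le1$, $1\le k=o(N)$ and $L=\log(N/k)$. Let $p\in(0,1]$ depend on $N$, and suppose
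\[
\frac{ML}{N}\to\kappa\in(0,\infty),\qquad\Big(\frac p\alpha-1\Big)L\to\lambda\in\mathbb{R}.
\]
Define
\begin{equation}\label{defh}
h(x)=1+\kappa\int_0^xe^{(\kappa-\lambda)u}\,du.
\end{equation}
\begin{itemize}
\item[1)] If $p\le\alpha$, then $\gamma(\ell_p,\A,k)\to\dfrac1{h(1)-1}$ in probability.
\item[2)] If $p\ge\alpha$ and $(\log k)/L\to d\in[0,\infty)$, then $\gamma(\ell_p,\A,k)\to\dfrac{h(d)}{h(d+1)-h(d)}$ in probability.
\end{itemize}
In particular, $\gamma(\ell_\alpha,\A,k)\to1/(e^\kappa-1)$, and the sharp threshold of $\ell_\alpha$ minimization is
\[
M^*=\frac{N}{\log_2(N/k)}.
\]
\end{theorem}

\begin{proof}
See Section~\ref{s:thm2}.
\end{proof}

\begin{remark}
The threshold at $p=\alpha$ depends neither on $\alpha$ nor on any other feature of the distribution. For a Cauchy matrix with $(1+\varepsilon)N/\log_2N\le M=o(N)$, it gives
\[
k_1^*(\A)=N\,2^{-(1+o(1))N/M}.
\]
With fewer than $(1-\varepsilon)N/\log_2N$ rows, $k_1^*(\A)=0$ with high probability. In both cases, the measurements determine every $\lfloor M/2\rfloor$-sparse vector.
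\end{remark}

\begin{remark}
Theorem~\ref{thm2} gives formulas for the two pictures sketched in \cite{CG}. Let $M\sim\kappa N/\log N$, $p=\alpha(1+\lambda/\log N)\le1$ and $k=\lceil N^x\rceil$ with $0\le x<1$, and define $h$ by \eqref{defh}. The theorem, applied with parameters $(1-x)\kappa$ and $(1-x)\lambda$, yields
\[
\gamma(\ell_p,\A,k)\to\frac1{h(1-x)-1}\quad(\lambda\le0),\qquad
\gamma(\ell_p,\A,k)\to\frac{h(x)}{h(1)-h(x)}\quad(\lambda\ge0).
\]
If $h(1)<2$, then $k_p^*(\A)=0$ with high probability. If $h(1)>2$, the staircase has the limit shape
\[
\frac{\log k_p^*(\A)}{\log N}\to
\begin{cases}1-h^{-1}(2),&\lambda\le0,\\ h^{-1}\big(h(1)/2\big),&\lambda\ge0.\end{cases}
\]
\end{remark}

\begin{remark}
For basis pursuit, one signal is as hard to recover as all of them. Let $p=1\le\alpha$, and let $\bf x$ be any deterministic vector with support $S$ of size $k$. Below the threshold, the proofs produce, with high probability, a null vector with $\sum_{j\in S}\operatorname{sgn}(x_j)z_j>\sum_{j\notin S}|z_j|$. Then $\|{\bf x}-t\z\|_1<\|{\bf x}\|_1$ for small $t>0$. Thus the weak and strong thresholds, in the terminology of \cite{DT}, coincide.
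\end{remark}

Finally, beyond the window there is no recovery from $o(N)$ measurements.

\begin{theorem}\label{thm3}
Fix $p$ with $\alpha<p\le1$. If $M=o(N)$, then $\gamma(\ell_p,\A,1)\to\infty$ in probability.
\end{theorem}

\begin{proof}
See Section~\ref{s:thm3}.
\end{proof}

\begin{remark}
The three results share a mechanism. A residual in one row can be cancelled cheaply by the column that contains the largest entry of that row. This use of spiky columns is the idea behind the counterexample in \cite{LM}. We prove that it is asymptotically optimal, constant included. The cancelling columns leave new, more spread out residuals in the other rows. For $p<\alpha$ these cost a negligible amount. For $p=\alpha$, the $t$th generation costs $\kappa^t/t!$ times the initial mass, and the sum over $t\ge1$ is $e^\kappa-1$.
\end{remark}

\section{Proofs}

Call $\psi$ \emph{admissible} if $\psi(x)=\phi(x^2)$, where $\phi$ is continuous, concave and non-decreasing with $\phi(0)=0$. An example is $|x|^q$ for $0<q\le2$. If finitely many random variables $W_s$ are orthogonal conditionally on all their moduli, then Jensen's inequality and the subadditivity of $\phi$ give
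\begin{equation}\label{orth}
\E\psi\Big(\sum_sW_s\Big)\le\E\phi\Big(\sum_sW_s^2\Big)\le\sum_s\E\psi(W_s).
\end{equation}

\subsection{Proof of Lemma~\ref{lem1}}\label{s:lem1}

\begin{proof}
1) By \eqref{tail}, $\E\min\{1,s^2X^2\}\le C|s|^\beta$ for all $s$. Apply \eqref{orth} with $\psi(x)=\min\{1,x^2/u^2\}$ to get the tail bound. This bound supplies the uniform integrability needed for the convergence of moments.

2) Fix $\varepsilon>0$ and let $\|\z\|_\alpha=1$. Let $E_j$ be the event that
\[
|z_jX_j|>(1+\varepsilon)u,\qquad\max_{l\ne j}|z_lX_l|\le u,\qquad\Big|\sum_{l\ne j}z_lX_l\Big|\le\varepsilon u.
\]
These events are disjoint, and each implies $|\langle{\bf X},\z\rangle|>u$. The last two conditions are independent of the first and hold with probability $1-O(u^{-\alpha})$. Since $|z_j|\le1$, we get $\P(E_j)\ge(1-o(1))|z_j|^\alpha((1+\varepsilon)u)^{-\alpha}$ as $u\to\infty$, uniformly in $\z$ and $j$. Sum over $j$ and let $\varepsilon\to0$.

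3) Write $|x|^p=c_p\int_0^\infty(1-\cos ux)u^{-1-p}du$. Define $g$ by restricting the integral to a compact subinterval of $(0,\infty)$, large enough that $\E g(Z)>\E|Z|^p-\varepsilon$. The limit at infinity exists by the Riemann--Lebesgue lemma. By Fatou's lemma, it suffices to show that, for each $u>0$ and each sequence of vectors as in the statement,
\begin{equation}\label{cf}
\limsup_{k\to\infty}\prod_{j\in S}|\varphi(uz_j)|\le\exp(-c_Xu^\beta).
\end{equation}
Fix $0<c'<c_X$ and choose $u_0>0$ such that $|\varphi(s)|\le\exp(-c'|s|^\beta)$ for $|s|\le u_0$. Let $B=\{j\in S:|uz_j|>u_0\}$. Since $X$ has a density, $\sup_{|s|\ge u_0}|\varphi(s)|<1$ and $\varphi$ vanishes at infinity. So the product tends to zero along any subsequence on which $\sum_{j\in B}|z_j|^p\to\infty$. Along a subsequence on which this sum is bounded, H\"older's inequality gives
\[
\sum_{j\in S\setminus B}|z_j|^\beta\ge k^{1-\beta/p}\big(k^{1-p/\beta}-O(1)\big)^{\beta/p}\to1.
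\]
Letting $c'\uparrow c_X$ proves \eqref{cf}.
\end{proof}

\subsection{Auxiliary Lemmas}

From now on we divide $\A$ by $N^{1/\alpha}$. Its entries $a_{ij}$ are then copies of $Y=N^{-1/\alpha}X$, and
\begin{equation}\label{Ybounds}
\P(|Y|>t)\le\frac{Ct^{-\alpha}}N\quad(t>0),\qquad\E[Y^2;|Y|\le1]\le CN^{-\beta/\alpha}.
\end{equation}
Put $L=\log(N^{\beta/\alpha}/k)$ for Theorems~\ref{thm1} and~\ref{thm2}, and $L=\log(N/M)$ for Theorem~\ref{thm3}. Put $n_0=k$ for Theorem~\ref{thm1} and Theorem~\ref{thm2}.1), and $n_0=1$ otherwise. In all cases $L\to\infty$, $L\le\log N$, $M=o(N)$ and $n_0=o(N)$. In Theorems~\ref{thm1} and~\ref{thm2} we also have $\log(N/n_0)=O(L)$.

The first two lemmas construct null vectors. Lemma~\ref{lem2} uses a sum over self-avoiding paths, a device familiar from resolvent expansions \cite{Anderson}.

\begin{lemma}\label{lem2}
Let ${\bf P}\in\mathbb{R}^{M\times n}$, $n>M$, have i.i.d.\ entries distributed as a symmetric variable $Y'$ with a density. Let $R$ be the maximum of $n-M$ independent copies of $|Y'|$. Let $\xi_1,\xi_2,\dots$ be i.i.d., independent of $R$, each distributed as the ratio of independent copies of $|Y'|$ and $R$. For every ${\bf r}\in\mathbb{R}^M$ there is a random vector ${\bf v}=\sum_{t\ge0}{\bf v}^{(t)}$, with all terms supported on the same $M$ coordinates, such that
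\begin{align}
\E\sum_j\psi\Big(\sum_{t\in\mathcal{T}}v_j^{(t)}\Big)&\le\sum_{i=1}^M\sum_{t\in\mathcal{T}}M^t\,\E\psi(r_i\xi_1\cdots\xi_t/R),\label{cost}\\
\E\|{\bf r}+{\bf Pv}\|_q^q&\le\|{\bf r}\|_q^q\sum_{t\ge1}tM^t(\E\xi_1^q)^{t+1}\label{resid}
\end{align}
for every admissible $\psi$, every set $\mathcal{T}$ of non-negative integers and every $q\in(0,2]$.
\end{lemma}

\begin{proof}
For $i=1,\dots,M$ in turn, let $j(i)$ be the position of the largest modulus in row $i$ among the columns not yet chosen. Put $b_{il}=P_{i,j(l)}$. The variables $|b_{ii}|$ are independent, and each stochastically dominates $R$. Prescribing all the $j(i)$ imposes one separate condition on each row. Hence, given all $j(i)$ and $|b_{ii}|$, the off-diagonal moduli $|b_{il}|$ are independent copies of $|Y'|$, conditioned to be below $|b_{ii}|$ when $l>i$. Each is stochastically dominated by $|Y'|$. The signs of the $b_{il}$ are independent and uniform given all moduli.

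A path of length $t$ is a sequence $\omega=(i_0,\dots,i_t)$ of distinct rows. Define
\[
W(\omega)=(-1)^{t+1}\frac{r_{i_0}}{b_{i_0i_0}}\prod_{s=1}^t\frac{b_{i_si_{s-1}}}{b_{i_si_s}},
\]
and let $v^{(t)}_{j(i)}$ be the sum of $W(\omega)$ over the paths of length $t$ ending at $i$. Different paths ending at $i$ use different sets of off-diagonal entries, so their weights are conditionally orthogonal. Also, $|W(\omega)|$ is stochastically dominated by $|r_{i_0}|\xi_1\cdots\xi_t/R$, and at most $M^t$ paths of length $t$ start at a given row. Thus \eqref{orth} gives \eqref{cost}.

We have $b_{ii}W((i))=-r_i$. If $\omega$ avoids $i$, then $b_{ii}W((\omega,i))=-b_{ii_t}W(\omega)$. Consequently
\[
({\bf r}+{\bf Pv})_i=\sum_{\omega\ni i,\ i_t\ne i}b_{ii_t}W(\omega).
\]
Each term uses $t+1$ distinct off-diagonal entries, which we view as directed edges. For fixed $i$, this edge set determines $\omega$. Indeed, each vertex of $\omega$ has one outgoing edge, and $i_0$ is the vertex without an incoming edge, or is $i$ if there is no such vertex. The terms are therefore conditionally orthogonal, with moduli stochastically dominated by $|r_{i_0}|\xi_1\cdots\xi_{t+1}$. A path of length $t$ occurs for $t$ values of $i$, so \eqref{orth} gives \eqref{resid}.
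\end{proof}

In what follows, $Y'$ is $Y$ conditioned on $|Y|\le L$. Suppose $n/N\to a>0$ in Lemma~\ref{lem2}. Then $\P(R\le t)\to\exp(-at^{-\alpha})$. For $N^{-1/\alpha}\le t\le1$ we have $\P(R\le t)\le\exp(-t^{-\alpha}/C)$. For smaller $t$, the bounded density gives $\P(R\le t)\le e^{-N/C}(CtN^{1/\alpha})^4$. Hence $\P(R\le t)\le Ct^4$ for all $t$, and
\begin{equation}\label{Rmom}
\E R^{-s}\to a^{-s/\alpha}\,\Gamma(1+s/\alpha)\quad\textrm{uniformly in }s\in[0,2].
\end{equation}
We will also use that an $M$-sparse random vector satisfies, by H\"older's inequality,
\begin{equation}\label{holder}
\E\|{\bf v}\|_p^p\le M\big(\E\|{\bf v}\|_q^q/M\big)^{p/q},\qquad p\le q.
\end{equation}

\begin{lemma}\label{lem3}
Fix $\eta\in(0,1)$ and $q\ge p$, where $q=2$ if $\alpha>2$ and $\alpha<q\le2$ if $\alpha<2$. Put $\rho=L^{q-\beta}N^{-\beta/\alpha}$ and suppose $M\rho\to0$. Prescribe a set $S$ of size $n_0$ and signs on it. On an event $\Omega$ of high probability, $\mathcal{N}(\A)$ contains a sum $\z={\bf s}+{\bf v}+{\bf v}'$ of disjointly supported vectors with the following properties.
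\begin{itemize}
\item[1)] The vector $\bf s$ equals the prescribed sign at all but $o(n_0)$ indices of $S$ and is zero elsewhere. The vectors $\bf v$ and ${\bf v}'$ vanish on $S$.
\item[2)] The vector $\bf v$ is given by Lemma~\ref{lem2} with $n=\lfloor(1-\eta)N\rfloor$ and a vector $\bf r$ independent of $\bf P$. Each $r_i$ is a sum of $\|{\bf s}\|_1$ independent copies of $Y'$. Moreover, $\E\xi_1^q\le C\rho$ and $\E\|{\bf r}\|_q^q\le CMn_0\rho$.
\item[3)] $\E[\|{\bf v}'\|_p^p;\Omega]\le CM(n_0\rho^2)^{p/q}+o(1)$.
\end{itemize}
The statements about distributions are conditional on which columns have an entry of modulus above $L$.
\end{lemma}

\begin{proof}
Discard the columns that have an entry of modulus above $L$. Each column is discarded with probability $o(1)$. With high probability, we lose $o(n_0)$ columns of $S$ and $o(N)$ in total. Condition on such an outcome. The remaining entries are independent copies of $Y'$. Let $\bf s$ carry the prescribed signs on the remaining part of $S$, and put ${\bf r}=\A{\bf s}$. We have $\E|Y'|^q\le C\rho$, so \eqref{orth} gives the bound on $\bf r$.

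From the remaining columns outside $S$, take disjoint blocks: one of size $\lfloor(1-\eta)N\rfloor$, then $J_0$ of size $\lfloor\eta N/(2J_0)\rfloor$, and a last one of size $M$. Here $J_0$ is a large constant. Apply Lemma~\ref{lem2} to the first $J_0+1$ blocks in turn, each time to the residual left by the preceding blocks. By \eqref{Rmom}, $\E\xi_1^q\le C\rho$ in each round. Since $M\rho\to0$, a round with input $\tilde{\bf r}$ produces a vector whose expected $\|\cdot\|_q^q$ is at most $C\|\tilde{\bf r}\|_q^q$. It leaves a residual whose expected $\|\cdot\|_q^q$ is at most $C\rho\|\tilde{\bf r}\|_q^q$.

The first round gives $\bf v$. By \eqref{holder}, the other rounds contribute at most $CM(n_0\rho^2)^{p/q}$ to the expectation in 3). Since $\rho=N^{-\beta/\alpha+o(1)}$, for any fixed $B$ we can choose $J_0$ so that the final residual has Euclidean norm at most $N^{-B}$ with high probability.

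Cancel this residual exactly with the last, square block. A unit vector in $\mathbb{R}^M$ has a coordinate of modulus at least $M^{-1/2}$, and the density of $Y'$ is at most $CN^{1/\alpha}$. So with high probability every row of that block is at distance at least $N^{-3-1/\alpha}$ from the span of the others, and the inverse has norm at most $N^{4+1/\alpha}$. For large $B$, the last correction has $\|\cdot\|_p^p=o(1)$.
\end{proof}

The next lemma bounds the cost of cancellation from below, for all null vectors at once. It uses VC theory and contraction in the manner of the small-ball method \cite{Mendelson,LM}. We need the following standard facts.
\begin{itemize}
\item By Sauer's lemma, $P$ linear forms in $\nu\le P$ variables take at most $(eP/\nu)^{2\nu}$ sign patterns in $\{+,0,-\}^P$.
\item Suppose a class of sets has at most $\Delta$ traces on any $2M$ points, and let $\P_M$ be the empirical measure of $M$ independent samples. Except with probability $4\Delta e^{-Mu^2/4}$, every set $E$ in the class satisfies $\P_M(E)\ge\P(E)-u\sqrt{\P(E)}$ \cite{AST}.
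\item If $F$ is a function of $m$ independent variables and changes by at most $b$ when one of them changes, then each of $\P(F-\E F>u)$ and $\P(\E F-F>u)$ is at most $\exp(-2u^2/(mb^2))$ \cite{BLM}.
\item For independent vectors ${\bf a}_i$, a $1$-Lipschitz function $f$ with $f(0)=0$, and independent uniform signs $\epsilon_i$, symmetrization and contraction \cite{BLM} give
\[
\E\sup_{\bf v}\sum_if(\langle{\bf a}_i,{\bf v}\rangle)\le\sup_{\bf v}\sum_i\E f(\langle{\bf a}_i,{\bf v}\rangle)+2\,\E\sup_{\bf v}\sum_i\epsilon_i\langle{\bf a}_i,{\bf v}\rangle.
\]
\end{itemize}

For $\z\ne{\bf 0}$, let $w_1\ge\dots\ge w_N$ be the numbers $|z_j|^p/\|\z\|_p^p$ in decreasing order, and put $H(n)=\sum_{j\le n}w_j$. The rank of a coordinate is its position in this order. Note that $w_j\le1/j$ and
\begin{equation}\label{gammaH}
\gamma(\ell_p,\A,k)=\sup_{\z\in\mathcal{N}(\A)\setminus\{{\bf 0}\}}\frac{H(k)}{1-H(k)}.
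\end{equation}
Let $\z^{[n]}$ be the vector obtained by keeping only the coordinates of rank at most $n$.

\begin{lemma}\label{lem4}
In the setting of Theorem~\ref{thm1} or~\ref{thm2}, fix $c>0$ and put $G=\lceil e^{\sqrt L}\rceil$. For an integer $n\ge n_0$, let $m_1=nG^2$ and $m=nG^3$, and suppose $m\le\min\{M,N^{\beta/\alpha}e^{-cL}\}$. Put $m_2=N$ for Theorem~\ref{thm1} and $m_2=mL^4$ for Theorem~\ref{thm2}. For large $N$, the following hold with probability at least $1-e^{-L}$.
\begin{itemize}
\item[1)] For every $n$-sparse $\bf u$ and every interval $T$, with $\pi_0=\P(|(\A{\bf u})_1|\in T)$,
\[
\#\{i:|(\A{\bf u})_i|\in T\}\ge M\pi_0-C\sqrt{M\pi_0\,nL}.
\]
\item[2)] For every $\z\in\mathcal{N}(\A)$ with $\|\z\|_p=1$, the moduli $r_1^*\ge\dots\ge r_M^*$ of the entries of $\A\z^{[n]}$ satisfy
\begin{equation}\label{key}
H(m_2)-H(m_1)\ge\big(\Gamma(1+p/\alpha)-o(1)\big)\sum_{L^2m_1<l\le m}(r_l^*)^p-\frac2{L^2}.
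\end{equation}
\end{itemize}
The constant $C$ and the $o(1)$ term do not depend on $n$ or on the vectors.
\end{lemma}

\begin{proof}
1) There are $\binom Nn=e^{O(nL)}$ supports. On a fixed support, and for a fixed type of interval, membership in $\{{\bf a}:|\langle{\bf a},{\bf u}\rangle|\in T\}$ is determined by the signs of at most four linear forms in $\bf u$ and the endpoints of $T$. So $\Delta=e^{O(nL)}$, and the deviation inequality applies with $u=C\sqrt{nL/M}$.

2) Fix a set $J$ of $n$ columns and condition on these columns. Each $\bf u$ supported on $J$ orders the rows by decreasing $|(\A{\bf u})_i|$, with ties broken by index. Let $\mathcal{I}_J$ be the family of all initial segments of all these orders. A segment is determined by its size and by the signs of $(\A{\bf u})_i\pm s$, where $s$ is the modulus at its last row. Since $\log M\le n\log(eN/n)=O(nL)$, we get $\#\mathcal{I}_J\le e^{O(nL)}$. This family is independent of the columns outside $J$.

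Put $\theta=\exp(-L^{3/4})$ and $t=(mL^3)^{-1/p}$. For $j\notin J$, call $a_{ij}$ \emph{large} if $|a_{ij}|>\theta$, and let $a'_{ij}=a_{ij}{\bf 1}\{|a_{ij}|\le\theta\}$. Define
\[
y_i=\min\Big\{L,\ \big(\max_{j\notin J}|a_{ij}|\big)^{-p}\Big\},\qquad\bar y=\E y_i.
\]
The variable $(\max_{j\le N}|a_{ij}|)^{-\alpha}$ converges in law to a standard exponential variable. Fatou's lemma therefore gives $\bar y\ge\Gamma(1+p/\alpha)-o(1)$.

We claim that, for a fixed $I\in\mathcal{I}_J$, each of the following fails with probability at most $\exp(-nG/L^2)$.
\begin{itemize}
\item[(a)] If $\#I\le m$, then $\sum_{i\in I}y_i\ge\bar y\,\#I-m_1$.
\item[(b)] If $\#I=m$, then at most $m_1$ rows of $I$ have a large entry in a column that has another large entry in $I$.
\item[(c)] If $\#I=m$, then for every $\bf v$ supported outside $J$ with $\|{\bf v}\|_p^p\le1$ and $\|{\bf v}\|_\infty^p\le1/n$, at most $m_1$ rows $i\in I$ have $|\sum_ja'_{ij}v_j|>t$.
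\item[(d)] In the setting of Theorem~\ref{thm2}, if $\#I=m$, then the sum of $\min\{1,|a_{ij}|^p\}$ over the large entries in the rows of $I$ is at most $mL$.
\end{itemize}

Statement (a) follows from bounded differences, because $0\le y_i\le L$ and $m_1^2/m=nG$.

For (b), let $B_j$ count the large entries of column $j$ in $I$. It is binomial, with mean $b\le C\theta^{-\alpha}m/N=o(1)$. For $F=\sum_jB_j{\bf 1}\{B_j\ge2\}$, we get
\[
\log\E e^F\le CNb^2\le Cm\theta^{-2\alpha}e^{-cL}=o(m_1).
\]
Hence $\P(F>m_1)\le e^{-m_1/2}$.

For (c), let $F=\sup_{\bf v}\sum_{i\in I}\min\{1,|\sum_ja'_{ij}v_j|/t\}$ and $Q=(GL)^{3/p}=e^{O(\sqrt L)}$. The vectors in question satisfy
\[
\|{\bf v}\|_\infty\le Qt,\qquad\|{\bf v}\|_1\le nQt,\qquad\|{\bf v}\|_2\le\sqrt n\,Qt.
\]
By \eqref{Ybounds}, the variance $V$ of $a'_{ij}$ satisfies $mV\le Ce^{-cL}\le\theta^2$. For each $\bf v$, the sum defining $F$ has expectation at most $mQ\sqrt{nV}=o(m_1)$. Next let $T_j=\sum_{i\in I}\epsilon_ia'_{ij}$. Since $\cosh x\le1+x^2$ on $[-1,1]$, we have $\E e^{|T_j|/\theta}\le2e$. With $u=\log(N/n)$, this gives
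\[
\frac1t\,\E\sup_{\bf v}\sum_jv_jT_j\le nQ\theta u+Q\sum_j\E(|T_j|-\theta u)_+\le nQ\theta(u+2e)=o(n).
\]
Symmetrization and contraction yield $\E F=o(m_1)$. Bounded differences then gives $\P(F>m_1)\le e^{-nG}$.

For (d), the sum $F$ has independent terms in $[0,1]$. Since $|p-\alpha|=O(1/L)$,
\[
\E F\le Cm\Big(\theta^{p-\alpha}+\int_\theta^1s^{p-\alpha-1}ds\Big)=O(mL^{3/4}).
\]
The bound $\E e^F\le e^{2\E F}$ gives $\P(F>mL)\le e^{-mL/2}$. This proves the claim.

As $G/L^3\to\infty$, a union bound shows that (a)--(d) hold for all $J$ and all $I\in\mathcal{I}_J$, except with probability $o(e^{-L})$. The rest of the argument is deterministic.

Given $\z$, let $J$ be its $n$ leading coordinates and put ${\bf v}=\z-\z^{[n]}$. Let $I$ be the first $m$ rows in the order defined by $\z^{[n]}$. Delete from $I$ the exceptional rows in (b) and (c). Each column outside $J$ now has at most one large entry in the remaining rows. Delete also the rows with a large entry in a column of rank in $(n,m_1]$. At most $3m_1$ rows have been deleted in all. Call the remaining set $I'$.

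Since $\A\z^{[n]}=-\A{\bf v}$ and $p\le1$, each $i\in I'$ satisfies
\[
y_i|(\A\z^{[n]})_i|^p\le Lt^p+\sum_{j:\ a_{ij}\textrm{ large}}y_i|a_{ij}|^p|z_j|^p.
\]
Sum over $I'$. The terms $Lt^p$ contribute at most $L^{-2}$. A column of rank in $(m_1,m_2]$ occurs at most once, and $y_i|a_{ij}|^p\le1$, so these columns contribute at most $H(m_2)-H(m_1)$. Columns of higher rank exist only in the setting of Theorem~\ref{thm2}. For them, $|z_j|^p\le1/(mL^4)$ and $y_i|a_{ij}|^p\le L\min\{1,|a_{ij}|^p\}$, so by (d) they contribute at most $L^{-2}$. Thus
\[
\sum_{i\in I'}y_i|(\A\z^{[n]})_i|^p\le H(m_2)-H(m_1)+2L^{-2}.
\]
By (a), for each $l\le m$, the sum of $y_i$ over the members of $I'$ among the first $l$ rows is at least
\[
(\bar yl-m_1-3Lm_1)_+\ge\bar y\,(l-\lfloor L^2m_1\rfloor)_+.
\]
Summation by parts against the non-increasing sequence $(r_l^*)^p$ gives \eqref{key}.
\end{proof}

Lemma~\ref{lem3} will give bounds in expectation. We convert them by the following consequence of Markov's inequality: if $\P(\Omega)\to1$ and $T$ is a constant, then
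\begin{equation}\label{squeeze}
W\ge T-o(1)\textrm{ on }\Omega,\quad\E[W;\Omega]\le T+o(1)\quad\Longrightarrow\quad W\to T\textrm{ in probability}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm1}}\label{s:thm1}

\begin{proof}
Here $M$ has the order of $ke^{pL/\beta}=N^{\beta/\alpha}e^{-(1-p/\beta)L}$.

First, we bound $\gamma$ from above. Lemma~\ref{lem4} applies with $n=\lfloor M/G^3\rfloor$. We have $n\ge k$, $m=(1-o(1))M$ and $L^2m_1=o(M)$. Let $\z\in\mathcal{N}(\A)$ with $\|\z\|_p=1$, and define $\sigma>0$ by
\[
\sigma^p=N^{-p/\alpha}k^{p/\beta-1}H(k).
\]
The vector $\z^{[n]}/(\sigma N^{1/\alpha})$ satisfies the condition of Lemma~\ref{lem1}.3). The function $g$ there is a uniform limit of non-negative step functions of $|x|$ with finitely many steps. Since $nL=o(M)$, Lemma~\ref{lem4}.1) gives, uniformly in $\z$,
\[
\sum_{l=1}^Mg(r_l^*/\sigma)\ge M\big(\E|Z|^p-\varepsilon-o(1)\big).
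\]
As $g$ is bounded, the same holds for the sum over $L^2m_1<l\le m$. Now use $g(x)\le|x|^p$ in \eqref{key} and let $\varepsilon\to0$. This yields $1-H(k)\ge\kappa H(k)-o(1)$. So, with high probability,
\begin{equation}\label{up1}
H(k)\le\frac1{1+\kappa}+o(1)\quad\textrm{for all }\z\in\mathcal{N}(\A)\setminus\{{\bf 0}\}.
\end{equation}

Next, we show that this bound is attained. Apply Lemma~\ref{lem3} with $q=\min\{2,(3\beta-p)/2\}$. Then $M\rho\to0$ and $q<2\beta-p$. Since $\P(|Y|\le L)^k\to1$, Lemma~\ref{lem1}.1) gives
\[
\E|r_i|^p\le(1+o(1))k^{p/\beta}N^{-p/\alpha}\,\E|Z|^p.
\]
By \eqref{cost} and \eqref{Rmom},
\[
\E\|{\bf v}^{(0)}\|_p^p\le\big(\kappa(1-\eta)^{-p/\alpha}+o(1)\big)k.
\]
For the longer paths, \eqref{cost} gives $\E\|{\bf v}-{\bf v}^{(0)}\|_q^q\le CM^2k\rho^2$. By \eqref{holder},
\[
\E\|{\bf v}-{\bf v}^{(0)}\|_p^p\le CM(Mk\rho^2)^{p/q}\le kL^C\exp\Big(\frac{pL}\beta\Big(1-\frac{2\beta-p}q\Big)\Big)=o(k).
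\]
The bound in Lemma~\ref{lem3}.3) is $o(k)$ as well. Letting $\eta\to0$ sufficiently slowly, we obtain a null vector with $\E[\|\z\|_p^p;\Omega]\le(1+\kappa+o(1))k$.

This vector has $(1-o(1))k$ entries of modulus one in $S$. So \eqref{up1} gives $\|\z\|_p^p\ge(1+\kappa-o(1))k$ with high probability. By \eqref{squeeze}, $\|\z\|_p^p/k\to1+\kappa$ in probability. Hence $H(k)\ge1/(1+\kappa)-o(1)$ for this vector, and \eqref{gammaH} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}\label{s:thm2}

\begin{proof}
Put $\delta=M/N$, and measure ranks on the logarithmic scale
\[
x_j=\frac1L\log\max\{1,j/n_0\}.
\]
Then $x_N\to D$, where $D=1$ in case 1) and $D=d+1$ in case 2). To a nonzero null vector we attach the probability measure $\mu_\z$ that puts mass $w_j$ at $x_j$. The proof has four steps.

\medskip
\emph{Step 1: mass at one scale forces mass at all later scales.} Fix $0<x<x'<D$. We show that with high probability, uniformly over nonzero null vectors,
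\begin{equation}\label{volterra}
\mu_\z([x,x'])\ge\kappa\int_x^{x'}\!\!\int_{[0,x)}e^{-\lambda(y-u)}\mu_\z(du)\,dy-o(1).
\end{equation}
Apply Lemma~\ref{lem4} to every $n$ of the form $n_0\lceil GL^4\rceil^s$, with $s$ a non-negative integer, such that $n_0e^{xL}\le n$ and $m_2\le n_0e^{x'L}$. There are $O(\sqrt L)$ such values, so the conclusions hold for all of them with high probability. The corresponding intervals $(m_1,m_2]$ are disjoint.

Normalize $\|\z\|_p=1$. Take one such $n$, and let $L^2m_1<l\le m$. For fixed $\varepsilon\in(0,1)$, put $u=((1-\varepsilon)\delta/l)^{1/\alpha}\|\z^{[n]}\|_\alpha$. Since $M/l\to\infty$, Lemma~\ref{lem1}.2) shows that the interval $T=(u,\infty)$ and the vector $\z^{[n]}$ have $M\pi_0\ge(1-o(1))l/(1-\varepsilon)$. As $l/(nL)\to\infty$, Lemma~\ref{lem4}.1) implies $r_l^*\ge u$. Put $\zeta=1-\alpha/p$, so that $\zeta L\to\lambda$. Since $\delta^{p/\alpha}\sim\delta$ and $\varepsilon$ is arbitrary,
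\begin{equation}\label{rl}
(r_l^*)^p\ge(1-o(1))\frac\delta l\,V_l^{p/\alpha},\qquad V_l=\sum_{j\le n,\ w_j>0}w_j(lw_j)^{-\zeta}.
\end{equation}
We claim that
\begin{equation}\label{Vl}
V_l\ge\sum_{j\le n}w_je^{-\lambda(x_l-x_j)}-o(1).
\end{equation}
In case 2), we have $\zeta\ge0$ and $n_0=1$, so this follows from $w_j\le1/j$. In case 1), we have $\zeta\le0$. The indices with $w_j<1/(L^2\max\{j,n_0\})$ carry total mass $O(1/L)$. Every other index satisfies $(lw_j)^{-\zeta}\ge L^{2\zeta}e^{-\zeta L(x_l-x_j)}$, and $L^{2\zeta}\to1$. This proves \eqref{Vl}.

The right side of \eqref{Vl} is bounded and $p/\alpha\to1$, so \eqref{Vl} also holds with $V_l^{p/\alpha}$ on the left. The sum there includes all $j$ with $x_j<x$. Inserting these bounds in \eqref{key}, and using $\Gamma(2)=1$, we get
\[
H(m_2)-H(m_1)\ge\sum_{L^2m_1<l\le m}\frac\delta l\Big(\int_{[0,x)}e^{-\lambda(x_l-u)}\mu_\z(du)-o(1)\Big)-\frac2{L^2}.
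\]
Here $\delta/l\sim\kappa(x_{l+1}-x_l)$. Because $\log L=o(\log G)$, the ranges of $l$ cover all of $[x,x']$ on the logarithmic scale, apart from a set of length $o(1)$. Summing over $n$ gives \eqref{volterra}.

\medskip
\emph{Step 2: solving the inequality.} Let $n,n'$ be sequences of ranks with $x_n\to a$ and $x_{n'}\to b$, where $0\le a<b\le D$. We show that with high probability every nonzero null vector satisfies
\begin{equation}\label{growth}
H(n')\ge H(n)\min_{0\le u\le a}\frac{h(b-u)}{h(a-u)}-o(1).
\end{equation}
By a diagonal argument, there are events of high probability along which \eqref{volterra} holds for every rational pair $x,x'$. Take any sequence of matrices in these events and any sequence of their nonzero null vectors. It suffices to prove \eqref{growth} along subsequences on which $\mu_\z$ converges weakly to a measure $\mu$ on $[0,D]$.

The set $[x,x']$ is closed and $[0,x)$ is open in $[0,\infty)$, so $\mu$ satisfies \eqref{volterra} without the error term. Apply this to disjoint short intervals that nearly fill a given open interval, and let their lengths tend to zero. We obtain $\mu\ge K\mu$ on $[0,D]$, where
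\[
(K\mu)(dy)=\kappa\Big(\int_{[0,y)}e^{-\lambda(y-u)}\mu(du)\Big)dy.
\]
Put $\nu=\mu-K\mu\ge0$. For $t\ge1$, the operator $K^t$ is convolution with $\kappa^ty^{t-1}e^{-\lambda y}/(t-1)!$ on $y>0$. Therefore $\mu=\sum_{t\ge0}K^t\nu$, that is,
\[
\mu([0,y])=\int_{[0,y]}h(y-u)\,\nu(du),\qquad0\le y\le D.
\]
It follows that
\[
\liminf H(n')\ge\mu([0,b))\ge\int_{[0,a]}h(b-u)\,\nu(du),
\]
while $\limsup H(n)\le\mu([0,a])=\int_{[0,a]}h(a-u)\,\nu(du)$. This proves \eqref{growth}.

Take $n=k$ and $n'=N$. In case 1), $a=0$ and we get $H(k)\le1/h(1)+o(1)$. In case 2), $\lambda\ge0$, so $h'/h=\kappa-\lambda+\lambda/h$ is non-increasing. The minimum in \eqref{growth} is then attained at $u=0$, and $H(k)\le h(d)/h(d+1)+o(1)$. By \eqref{gammaH}, these are the required upper bounds on $\gamma$.

\medskip
\emph{Step 3: the cost of the constructed null vector.} Apply Lemma~\ref{lem3} with $q=3\alpha/2$. Then $M\rho=\delta L^{\alpha/2}\to0$. Also $M(n_0\rho^2)^{p/q}\le n_0N^{-1/3+o(1)}$, so ${\bf v}'$ contributes $o(n_0)$. To estimate $\bf v$, use the admissible function
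\[
\psi(x)=\min\{|x|^p,\tau^{p-2}x^2\},\qquad\tau=(n_0/N)^{1/\alpha}.
\]
We have $|x|^p\le\psi(x)+\tau^p$ and $M\tau^p=O(\delta n_0)=o(n_0)$. Apply \eqref{cost}, and then apply \eqref{orth} to the terms of each $r_i$. Since $\psi(1)=1$, the result is
\begin{equation}\label{series}
\frac1{n_0}\E[\|\z\|_p^p;\Omega]\le\sum_{t\ge0}M^t\,\E\psi(\xi_1\cdots\xi_t)+o(1),
\end{equation}
where the term $t=0$ accounts for $\bf s$.

By \eqref{tail}, there is a constant $T_0$ such that for all $y>0$,
\[
\P(|Y'|>y)\le\frac{1+\eta}N\,y^{-\alpha}\,{\bf 1}\{y<L\}+{\bf 1}\{y<T_0N^{-1/\alpha}\}.
\]
The right side is the tail function of an infinite measure $\chi$ on $(0,\infty)$. Since $\psi$ increases from zero on $[0,\infty)$, replacing the law of $|Y'|$ by $\chi$ in the numerator of each $\xi_s$ can only increase \eqref{series}. Let $\Lambda$ be the image of the measure $M(y/R)^p\chi(dy)\P(dR)$ under the map $(y,R)\mapsto-(\alpha/L)\log(y/R)$. Put $U=\sum_{t\ge0}\Lambda^{*t}$. The series in \eqref{series} is then at most
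\[
\int f_N\,dU,\qquad f_N(x)=\min\big\{1,e^{-(2-p)(x-x_N)L/\alpha}\big\}.
\]

Let $\kappa'=\kappa(1+\eta)/(1-\eta)$. Fix $s>\max\{0,\kappa'-\lambda\}$ and put $p'=p+\alpha s/L$, so that $(p'/\alpha-1)L\to\lambda+s>0$. By \eqref{Rmom},
\[
\int e^{-sx}\Lambda(dx)=M\,\E R^{-p'}\Big(\frac{1+\eta}N\cdot\frac{p'L^{p'-\alpha}}{p'-\alpha}+T_0^{p'}N^{-p'/\alpha}\Big)\to\frac{\kappa'}{\lambda+s}<1.
\]
Summing the geometric series gives
\[
\int e^{-sx}U(dx)\to1+\frac{\kappa'}{s+\lambda-\kappa'}.
\]
This is the Laplace transform of the measure $U_\infty$ with a unit atom at zero and density $\kappa'e^{(\kappa'-\lambda)x}$ on $(0,\infty)$. The convergence holds on an open interval of $s$. By the continuity theorem for moment generating functions, the finite measures $e^{-sx}U(dx)$ converge weakly to $e^{-sx}U_\infty(dx)$.

For large $N$, the functions $e^{sx}f_N(x)$ are uniformly bounded. They converge to $e^{sx}{\bf 1}\{x\le D\}$ uniformly outside each neighborhood of $D$, and $U_\infty$ has no atom at $D$. So $\int f_N\,dU\to U_\infty([0,D])$. Letting $\eta\to0$ sufficiently slowly, we obtain a null vector with
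\begin{equation}\label{mean2}
\E[\|\z\|_p^p;\Omega]\le(h(D)+o(1))\,n_0.
\end{equation}

\medskip
\emph{Step 4: matching the bounds.} The vector of Step 3 has $(1-o(1))n_0$ entries of modulus one in $S$. Hence \eqref{growth}, with $n=n_0$ and $n'=N$, gives $\|\z\|_p^p\ge(h(D)-o(1))n_0$ with high probability. By \eqref{mean2} and \eqref{squeeze}, $\|\z\|_p^p/n_0\to h(D)$ in probability. In particular, $H(n_0)\ge1/h(D)-o(1)$.

In case 1), this matches the upper bound of Step 2. In case 2), apply \eqref{growth} with $n=1$ and $n'=k$ if $d>0$, and use $H(k)\ge H(1)$ if $d=0$. Either way $H(k)\ge h(d)/h(d+1)-o(1)$, which again matches. The theorem follows from \eqref{gammaH}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm3}}\label{s:thm3}

\begin{proof}
Apply Lemma~\ref{lem3} with $q=p$ and $\eta=1/2$. Here $n_0=1$ and $M\rho=L^{p-\alpha}e^{-L}\to0$. By \eqref{cost}, $\E\|{\bf v}\|_p^p\le CM\rho\to0$, and by Lemma~\ref{lem3}.3), $\E[\|{\bf v}'\|_p^p;\Omega]\to0$. So, with high probability, there is a null vector with one entry of modulus one whose other entries have total $p$th power $o(1)$.
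\end{proof}

\section{Conclusion}

For symmetric power-law matrices with $M=o(N)$, the null space constant has a closed-form limit that depends on the position of $p$ relative to the tail index $\alpha$. Below $\alpha$, the number of measurements is an explicit multiple of $k^{1-p/\beta}N^{p/\alpha}$. At $\alpha$, it is $N/\log_2(N/k)$. For fixed $p$ above $\alpha$, no sublinear number suffices. For these ensembles and the stated ranges of $k$, this answers the question of Chen and Gu with the exact constant. The cases not treated here include $\alpha=2$, asymmetric entries, and bounded $k$ when $p<\alpha$. Also left open is the range $k\ge N^{2/\alpha-o(1)}$ for $\alpha>2$, where the general lower bound of order $k\log(eN/k)$ overtakes the threshold of Theorem~\ref{thm1}.

\end{document}
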